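# Recovering a Bayesian network model from a coarsened standard imset

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian network model is uniquely represented by an integer vector, its standard imset, from which the essential graph can be reconstructed. We ask how much of this vector is needed. Suppose that each entry k is replaced by a label φ(k), such as its sign or its parity. The labels determine every model if and only if φ distinguishes every two consecutive values. For efficiently computable φ, the essential graph is then found in polynomial time. For every other non-constant, efficiently computable φ, it is NP-complete to decide whether given labels come from a Bayesian network. For every φ we also find the growth order of the logarithm of the largest number of models that share their labels. The signs alone determine every model with at most seven variables, and fail from eight variables on.

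## 1 Introduction

A procedure for learning Bayesian networks searches among statistical models, and each model is described by a class of equivalent acyclic directed graphs. It is therefore useful to have one representative per class. The usual graphical representative is the essential graph (Andersson, Madigan and Perlman, 1997). An algebraic one is the standard imset (Studený, 2005), a sparse integer vector indexed by sets of variables.

Studený and Vomlel (2004; 2009) showed how to pass from the standard imset to the essential graph. Their algorithm rests on a reading of signs: negative entries mark cliques, while positive entries mark separators and parent sets. Its tests ask only whether an entry is negative, zero or positive. The magnitudes matter only when the imset is updated.

This raises the question studied here. Would the signs be enough? Would the cliques be enough, if the order that the algorithm finds for them were forgotten? In general, which distinctions between values can be dropped?

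We answer the question for every way of replacing the values by labels. Table 1 shows typical cases of Theorems 1, 2 and 4. The parities of the entries suffice, although they do not tell a clique from a separator. The signs do not suffice, but the first counterexample has eight variables (Theorem 3).

| What is kept of each entry | log₂ of the largest number of models with the same labels | Recognizing the labels |
|---|---|---|
| parity, or absolute value | 0 | polynomial |
| sign, negative part, or whether it is zero | Θ(n) | NP-complete |
| positive part | n log₂ n + O(n) | NP-complete |
| whether it equals 1 | n²/4 + O(n log n) | NP-complete |

*Table 1: Some labellings, for models with n variables.*

The closest later work concerns the characteristic imset, a zero-one affine transform of the standard imset (Studený, Hemmecke and Lindner, 2010; Hemmecke, Lindner and Studený, 2012). It gives another route to the essential graph, and its zero-one property is the key to the uniqueness claim in Theorem 1. Studený and Haws (2013) characterized standard imsets as the lattice points of a polyhedron. Standard imsets have also been extended to other classes of graphs (Kashimura and Takemura, 2015; Hu and Evans, 2024). All these works use the exact entries. We know of no earlier treatment of coarsened ones.

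Section 2 fixes the notation and Section 3 describes the negative and positive entries. The reconstruction algorithm is in Section 4. In Section 5 we count models with the same labels, and Section 6 treats signs. The hardness results are proved in Section 7.

## 2 Basic concepts

### 2.1 Graphs and models

Throughout, N is a set of n ≥ 1 variables, and G and H are acyclic directed graphs. The parent set of a node a is pa(a), and its *family* is fa(a) = pa(a) ∪ {a}. Different nodes have different families. The subgraph of G induced by Y is G_Y. An ordering of the nodes is *topological* if parents precede their children.

By a *model* we mean a class of graphs over N that define the same conditional independence restrictions. Graphs in one class have the same underlying undirected graph (Verma and Pearl, 1991). The essential graph can be computed from any member of the class in polynomial time (Meek, 1995), so it is enough to reconstruct one member.

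### 2.2 Imsets

An imset is an integer-valued function on the subsets of N. The imset δ_A equals 1 at A and 0 elsewhere. For a graph G over Y ⊆ N put

$$v_G=-\delta_\emptyset+\sum_{a\in Y}\big(\delta_{pa(a)}-\delta_{fa(a)}\big). \tag{1}$$

The *standard imset* of a graph G over N is u_G = δ_N + v_G. Two graphs define the same model iff their standard imsets are equal; see Corollary 7.1 in (Studený, 2005). All entries of u_G are at least −1, and u_G(N) is 0 or 1.

The next lemma is the zero-one property of the characteristic imset (Studený, Hemmecke and Lindner, 2010).

**Lemma 1** Let G be a graph over Y and S ⊆ Y. The number

$$c_G(S)=-\sum_{T\supseteq S}v_G(T)$$

is 1 if S = ∅ or if S ⊆ fa(a) for some a ∈ S. Otherwise it is 0.

*Proof.* The term of a in (1) contributes 1 if a ∈ S ⊆ fa(a), and 0 otherwise. By acyclicity at most one node contributes. The term −δ_∅ contributes only for S = ∅. □

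### 2.3 Labellings

A *labelling* is any function φ on {−1, 0, 1, 2, …}. It is *separating* if φ(k) ≠ φ(k+1) for all k ≥ −1. The *labelled imset* of G is the function φ∘u_G.

Let L assign a label to each subset of N. A set S is *visible* in L if L(S) ≠ φ(0). As the input of an algorithm, L is given by N and the list of visible sets with their labels. The *recognition problem* for φ is to decide whether L = φ∘u_G for some G.

We call φ *efficient* if φ(k) can be computed in time polynomial in k + 2. This assumption is needed only in statements about running time.

## 3 Cliques and positive sets

We start with the removal of one variable.

**Lemma 2** Let G be a graph over Y. Suppose that a ∈ Y lies in exactly one set T with v_G(T) ≠ 0. Then

$$v_G=v_{G_{Y\setminus\{a\}}}+\delta_{T\setminus\{a\}}-\delta_T .$$

*Proof.* Since c_G({a}) = 1, we have v_G(T) = −1. Consider the linear map sending each δ_S to δ_{S∖{a}}. By (1), it sends v_G to the imset of the induced subgraph. By the assumption, its only effect on v_G is to replace −δ_T by −δ_{T∖{a}}. □

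Let G be a graph over N. Call S a *clique* of G if v_G(S) = −1, and a *positive set* if v_G(S) > 0. Thus the cliques are the sets where u_G is negative, together with N if u_G(N) = 0.

For a sequence of sets T₁, …, T_m put

$$Z_i=T_i\cap(T_1\cup\dots\cup T_{i-1}),\qquad R_i=T_i\setminus Z_i .$$

We call R_i the *residual* of T_i. The sequence is *admissible* if its union is N and all residuals are non-empty. Its imset is

$$-\sum_{i=1}^m\delta_{T_i}+\sum_{i=2}^m\delta_{Z_i}. \tag{2}$$

An admissible sequence is *reduced* if no Z_i equals any T_j. There is then no cancellation in (2).

The following lemma is essentially due to Studený and Vomlel (2004; 2009), whose first stage produces such a sequence in reverse order. We include a short proof.

**Lemma 3** The imset of every admissible sequence is v_G for some G. Conversely, every v_G is the imset of a reduced sequence, whose members are then the cliques of G.

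*Proof.* Given an admissible sequence, order each R_i. Give each of its elements the parent set consisting of Z_i and the preceding elements of R_i. The sum (1) then telescopes to (2).

Conversely, the families of G in a topological order form an admissible sequence with imset v_G. Take a shortest such sequence, and suppose that Z_i = T_j. Then j < i, because R_j ⊆ Z_i. Put T_i in place of T_j and delete position i. As R_i is disjoint from T₁, …, T_{i−1}, the sets Z_l at the remaining positions do not change. The new sequence is admissible, has the same imset and is shorter. This is a contradiction. □

**Corollary 1** For every graph G over N:

(a) v_G has at most 2n − 1 non-zero entries;

(b) every element of a positive set lies in at least two cliques;

(c) if the cliques other than N cover N, then N is not a clique;

(d) every family of an induced subgraph of G is contained in a clique.

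*Proof.* Parts (a) and (b) follow from (2) and m ≤ n. If N is a clique, it is last in the sequence and has a non-empty residual, which gives (c). A family S as in (d) has c_G(S) = 1, so v_G is negative on some superset of S. □

The cliques can be ordered in up to n! ways. Far fewer models arise from these orderings.

**Lemma 4**

(a) At most $\binom{n-1}{m-1}$ models have a given collection of m cliques.

(b) At most (2n)ⁿ models have a given collection of positive sets.

*Proof.* (a) Let T₁, …, T_m be an admissible ordering with residuals R_i. Let R′_i be the residual of the same set T_i in another admissible ordering, and suppose that |R′_i| = |R_i| for all i. If R′_j = R_j for j < i, then

$$R'_i\subseteq T_i\setminus(R_1\cup\dots\cup R_{i-1})=R_i ,$$

and so R′_i = R_i. By induction the sizes of the residuals determine the residuals, and hence the imset (2). These sizes are m positive integers with sum n.

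(b) The values on the positive sets have sum at most n − 1, so there are at most 2ⁿ choices for them. They determine the multiset of Z₁ = ∅, Z₂, …, Z_m. The imset is fixed once each variable is assigned to the member of this multiset to whose residual it belongs. There are at most nⁿ assignments. □

*Remark.* The argument for (a) is the familiar one showing that an acyclic orientation is determined by its degrees. For hypergraphs, see (Benedetti, Bergeron and Machacek, 2019).

## 4 Reconstruction algorithm

In this section φ is separating. An integer below −1 is regarded as matching no label.

**Lemma 5** Let G and H be graphs over Y, and let o be an imset. Let 𝒜 be a class of subsets of Y that is closed under supersets within Y. If o + v_G and o + v_H have the same labels on 𝒜, then v_G = v_H on 𝒜.

*Proof.* Otherwise take a maximal S ∈ 𝒜 at which they differ. By Lemma 1,

$$v_G(S)-v_H(S)=c_H(S)-c_G(S)=\pm1 .$$

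Two consecutive integers then have the same label, which is impossible. □

One cannot subtract an imset from a labelled imset. The algorithm in Table 2 therefore leaves its input unchanged and collects the terms found so far in an imset o.

*Table 2: Reconstruction from a labelled imset L.*

```
1  Y := N;  o := δ_N;
2  while Y ≠ ∅ do
3     find a and T with a ∈ T ⊆ Y such that
         φ(o(S) − δ_T(S)) = L(S) for all S with a ∈ S ⊆ Y;
4     if there is no such pair then reject;
5     pa(a) := T∖{a};  o := o + δ_{T∖{a}} − δ_T;  Y := Y∖{a};
6  if φ∘(o − δ_∅) = L then return the graph with these parent sets
7  else reject;
```

**Theorem 1** If φ is separating, then φ∘u_G determines the model of G. If φ is also efficient, then recognition and the reconstruction of the essential graph take polynomial time.

*Proof.* The first claim is Lemma 5 with o = δ_N and with 𝒜 the class of all subsets of N.

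Any graph returned by the algorithm is acyclic, since the parents of a node are removed after it. Its standard imset is o − δ_∅, so line 6 ensures that its labelled imset is L.

Now let L = φ∘u_G. We show that the loop preserves the relation

$$u_G=o+v_{G_Y}, \tag{3}$$

which holds at the start. By (3), a childless node of G_Y and its family pass the test in line 3. So the algorithm does not reject in line 4.

Let (a, T) be any pair that passes, and put 𝒜 = {S : a ∈ S ⊆ Y}. Form H from G_{Y∖{a}} by adding a as a childless node with parent set T∖{a}. Then v_H = −δ_T on 𝒜. By Lemma 5, the imset of G_Y also equals −δ_T on 𝒜. Lemma 2 now shows that line 5 preserves (3). When Y is empty, (3) reads u_G = o − δ_∅, and the algorithm returns a graph equivalent to G.

It remains to bound the time. Since φ(−1) ≠ φ(0), a set T that passes is visible or has o(T) ≠ 0. The test holds automatically for any S ≠ T that is invisible and has o(S) = 0. As o has at most 2n + 1 non-zero entries, lines 3 and 6 take polynomial time. □

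For parity, the algorithm needs only the class of sets where L and o differ modulo 2. This gives a description of models by plain classes of sets, with no signs and no multiplicities.

**Corollary 2** A model is determined by the class of the at most 2n sets where its standard imset is odd. A class 𝒪 arises in this way iff the symmetric difference 𝒪 △ {N} can be reduced to {∅} by applying the following step once for each variable: delete a variable that lies in exactly one member, and if two members become equal, remove both. The order of the steps does not affect success.

This is an analogue, modulo 2, of Graham's reduction for acyclic hypergraphs; see (Beeri et al., 1983).

**Example** In the running example of (Studený and Vomlel, 2004), the odd sets other than N are

∅, b, e, ae, df, ef, abc, abd, dfg.

The parent set ab has value 2 and is missing. Deleting g cancels df. Deleting c creates ab, and deleting d cancels it. Deleting f and b cancels e and ∅. Only ae is left, and it reduces to ∅. We have found pa(g) = df, pa(c) = pa(d) = ab and pa(f) = pa(a) = e.

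## 5 Models with the same labels

Let A_φ(n) be the largest number of models over n variables that have the same labelled imset. The constants implied below may depend on φ.

**Theorem 2** Every labelling φ falls under exactly one of the following cases.

(a) If φ is separating, then A_φ(n) = 1.

(b) If φ is not separating and φ(−1) ≠ φ(0), then log₂ A_φ(n) = Θ(n).

(c) If φ(−1) = φ(0) and no positive integer has this label, then log₂ A_φ(n) = n log₂ n + O(n).

(d) If φ(−1) = φ(0) and k is the least positive integer with this label, then log₂ A_φ(n) = n²/(2k) + O(n log n).

*Proof.* Part (a) is in Theorem 1.

(b) Every clique is visible or equals N. By Corollary 1(a), this leaves at most 2^{2n} possible collections of cliques. Lemma 4(a) gives A_φ(n) ≤ 2^{3n}.

For the lower bound take k ≥ 0 with φ(k) = φ(k+1). Let a and b have no parents, and let c have one parent, either a or b. For each of the sets {a}, {b}, {a,c}, {b,c}, add k + 1 childless variables with that parent set. The values on these four sets are

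- (k+1, k, k, k+1) if a → c,
- (k, k+1, k+1, k) if b → c.

All other values agree. This graph has 4k + 7 nodes. Disjoint copies, together with isolated nodes, give A_φ(n) ≥ 2^{⌊n/(4k+7)⌋}.

(c) The positive sets are exactly the visible sets other than N, so Lemma 4(b) gives the upper bound.

For the lower bound let n be large. Take a complete acyclic graph on a set B of b = ⌈log₂ n⌉ + 1 variables, and fix n − b distinct non-empty proper subsets of B. Assign them as parent sets P(x) to the other variables x by any bijection. Then

$$u_G=\delta_N-\delta_B+\sum_{x\notin B}\big(\delta_{P(x)}-\delta_{P(x)\cup\{x\}}\big).$$

These (n − b)! imsets are distinct and have the same positive part, so they have the same labels. Finally, log₂ (n − b)! = n log₂ n − O(n).

(d) Consider a graph with a given labelled imset and take a reduced sequence for it. Order the variables so that R₁, R₂, … follow one another. Let P₁, …, P_h be the invisible positive sets, numbered by their first occurrence among the Z_l, from the latest to the earliest.

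Each of these sets occurs at least k times. So at least ki members of the sequence stand at or after the first occurrence of P_i. Hence P_i lies within the first n − ki variables. Given h and the order of the variables, the number of choices for P₁, …, P_h is at most

$$2^{\sum_{i=1}^{h}(n-ki)}\le 2^{n^2/(2k)} .$$

The remaining positive sets are the visible sets other than N. By Lemma 4(b),

$$A_\varphi(n)\le n\cdot n!\cdot(2n)^n\cdot 2^{n^2/(2k)} .$$

For the lower bound, let b be the least integer such that b ≥ log₂ n + 2 and k divides n − b. Start with a complete acyclic graph on b variables, and add the others in a fixed order in groups of k. Give all members of a group the same parent set, chosen among the sets of earlier variables on which the current imset (1) is zero.

When t variables are present there are at least 2^t − 2n ≥ 2^{t−1} choices. Summing t − 1 over t = b, b + k, …, n − k shows that we obtain at least 2^{n²/(2k) − O(n)} graphs. Their underlying graphs differ, so their models differ. Every value of v_G is −1, 0 or k, so all sets other than N are invisible. At least half of these models also share the value u_G(N). □

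## 6 Signs

Signs fall under Theorem 2(b), so exponentially many models can share them. This cannot be observed on small examples.

**Theorem 3** The signs of the standard imset determine every model over N iff n ≤ 7. For any n, they determine each model with at most six cliques.

*Proof.* Let u_G ≠ u_H have the same signs. Then G and H have the same m cliques and the same class 𝒵 of positive sets. The difference d = v_G − v_H vanishes outside 𝒵. Lemma 1, applied to ∅ and to singletons, gives

$$\sum_S d(S)=0,\qquad \sum_{S\ni a}d(S)=0\quad\text{for all }a\in N .$$

So d is an affine dependence among the incidence vectors of members of 𝒵. No three distinct zero-one vectors are collinear, hence d has at least four non-zero entries. Its positive part d⁺ therefore has sum at least 2. Both v_G and v_H are at least 1 on 𝒵, so (2) gives

$$m-1=\sum_{S\in\mathcal Z}v_G(S)\ \ge\ \sum_{S\in\mathcal Z}\big(1+d^+(S)\big)\ \ge\ 6 .$$

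Thus m ≥ 7. Lemma 4(a) excludes m = n, so n ≥ 8. The example below has eight variables, and it remains a counterexample when isolated nodes are added. □

**Example** Let N = {a, b, c, d, e, f, g, h}. In both G and H, the nodes a and b have no parents, and

pa(d) = ab, pa(e) = pa(f) = c, pa(g) = pa(h) = abc.

In G the node c has no parents, while in H its parents are a and b. Table 3 gives the two imsets. The signs do not reveal whether c is independent of {a, b}.

| subset of N | u_G | u_H |
|---|---|---|
| N | +1 | +1 |
| ∅, abc | +2 | +1 |
| c, ab | +1 | +2 |
| a, b, ce, cf, abd, abcg, abch | −1 | −1 |

*Table 3: Two standard imsets with the same signs. All other entries are zero.*

## 7 Hardness of reconstruction

**Theorem 4** Let φ be efficient, non-constant and not separating. Then the recognition problem for φ is NP-complete. If φ(−1) ≠ φ(0), this holds even when all visible sets other than N have at most three elements.

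The problem is in NP, because the labelled imset of a given graph can be computed. The proof of hardness splits into three cases. The source problems, namely directed Hamiltonian path, satisfiability and clique, are NP-complete (Garey and Johnson, 1979).

### 7.1 Cliques and some positive values are visible

Assume that φ(−1) ≠ φ(0) and that φ is not constant on the non-negative integers. This case includes signs. There are j, k ≥ 0 with

φ(j) ≠ φ(j+1), φ(k) = φ(k+1).

We encode Hamiltonian paths, as Meek (2001) did for a different problem about graphical models.

Take a directed graph with two distinct prescribed end vertices. Replace each vertex x by a path x₁ – x₂ – x₃, and each arc x → y by the edge x₃ – y₁. Call the resulting undirected graph F = (V, E). Let M ⊆ E consist of the edges of the three-vertex paths; these edges cover V. Let s be the first copy of the initial vertex and t the third copy of the final one. Every Hamiltonian path of F from s to t contains M. Hence these paths correspond bijectively to the directed Hamiltonian paths with the prescribed ends.

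The set N consists of V and of *pendant* variables. Each pendant variable z is attached to a singleton or an edge P(z), in the numbers given in Table 4. The table also gives the labels of these sets.

| set P | number of pendant variables | L(P) |
|---|---|---|
| edge in E∖M | k + 1 | φ(k) |
| edge in M | j + 1 | φ(j) |
| {s} or {t} | j | φ(j) |
| other singleton in V | j | φ(j+1) |

*Table 4: The encoding of Hamiltonian paths.*

Put L(P(z) ∪ {z}) = φ(−1) for every pendant z, and L(N) = φ(1). All other sets get the label φ(0).

Let F′ be a forest in F with vertex set V and κ components. Orient it away from one root in each component, and give each pendant z the parent set P(z). The standard imset of this graph is

$$\delta_N+(\kappa-1)\delta_\emptyset+\sum_{x\in V}(\deg_{F'}x-1)\,\delta_{\{x\}}-\sum_{e\in F'}\delta_e+\sum_z\big(\delta_{P(z)}-\delta_{P(z)\cup\{z\}}\big). \tag{4}$$

If F′ is a Hamiltonian path from s to t, then (4) has the labels L. In particular, an edge outside M has value k or k + 1, and its label does not show whether it is used.

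Conversely, let φ∘u_G = L. Every clique other than N is visible. So the only possible cliques containing a pendant z are P(z) ∪ {z} and N. The set P(z) ∪ {z} is visible, and it cannot be positive by Corollary 1(b). Hence it is a clique. These cliques cover N, so N is not a clique.

By Corollary 1(b), each pendant variable now lies in exactly one set with a non-zero value of v_G. Lemma 2 removes them one by one and gives

$$v_G=v_{G_V}+\sum_z\big(\delta_{P(z)}-\delta_{P(z)\cup\{z\}}\big).$$

By Corollary 1(d), every family of G_V is a singleton or an edge of F. Thus G_V is a forest F′ in F, oriented away from its roots, and u_G has the form (4).

An edge of M missing from F′ would have value j + 1, which has the wrong label. So F′ contains M and has no isolated vertex. A vertex of degree 1 other than s and t would have value j, again with the wrong label. A forest with no isolated vertex and at most two vertices of degree 1 is a path.

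The models with labelled imset L therefore correspond bijectively to the Hamiltonian paths from s to t.

### 7.2 Only cliques are visible

Assume that φ(−1) ≠ φ(0) = φ(1) = φ(2) = …. The input is then just the class 𝒩 of sets where the imset should be negative. If 𝒩 consists of proper subsets covering N, then by Lemma 3 and Corollary 1(c) it is realizable iff it has a reduced ordering.

Take a formula with non-empty clauses C₁, …, C_q. The set N contains all literals, one element r, elements c_i, c′_i, y_i, z_i for each clause, and an element x_{ℓ,i} for each literal ℓ ∈ C_i. We identify z₁ with y₁. The class 𝒩 consists of {r} and the triples

- E_{ℓ,i} = {ℓ, c_i, x_{ℓ,i}} for ℓ ∈ C_i,
- S_i = {r, c_i, c′_i} and W_i = {c_i, c′_i, y_i} for 1 ≤ i ≤ q,
- D_i = {z_{i−1}, y_i, z_i} for 2 ≤ i ≤ q,
- X_ξ = {ξ, ¬ξ, z_q} for each Boolean variable ξ.

The only member of 𝒩 that lies inside another is {r}. So an admissible ordering is reduced iff no S_i meets the union of the earlier sets in exactly {r}.

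Suppose that the formula has a satisfying assignment. Start with {r}. For each clause take one set E_{ℓ,i} with ℓ true. Continue with all S_i, all W_i, the sets D₂, …, D_q, all X_ξ, and finally the remaining sets E_{ℓ,i}. Each set brings a new element; for X_ξ it is the false literal. Each S_i meets the earlier sets in {r, c_i}. The ordering is therefore reduced.

Conversely, take a reduced ordering. The set {r} precedes S_i, since its residual is non-empty. Also S_i precedes W_i, since S_i ⊆ {r} ∪ W_i. As the ordering is reduced, some E_{ℓ_i,i} precedes S_i.

The residual of W_i must be {y_i}, so W_i is the first set containing y_i. Write D₁ = W₁. By induction on i ≥ 2, the set D_i follows both D_{i−1} and W_i, and is therefore the first set containing z_i. Hence every X_ξ follows D_q, and thus follows all the sets E_{ℓ_i,i}. Its residual is non-empty, so ξ and ¬ξ do not both occur among ℓ₁, …, ℓ_q. Making these literals true satisfies the formula.

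### 7.3 Cliques are invisible

Assume that φ(−1) = φ(0), and let j ≥ 1 be least with φ(j) ≠ φ(0). The difficulty now is to find children for prescribed parent sets without creating a cycle. This is close to permuting a matrix into triangular form, which Fertin, Rusu and Vialette (2015) proved NP-complete. We give a direct reduction, because multiplicities and cancellation must also be controlled.

Let F be an undirected graph with p vertices, and let 3 ≤ q < p. We ask whether F has q pairwise adjacent vertices. Put

$$e=\binom q2,\qquad \beta=je(2q-1).$$

Take pairwise disjoint sets of variables: a set Q of size 2e + 1, and a block B_x of size β for each vertex x. For each pair x ≠ y, form sets

$$B_x\cup B_y\cup(Q\setminus\{l\}),\qquad l\in Q .$$

Use all 2e + 1 values of l if x and y are adjacent, and only 2e of them otherwise. Let 𝒫 be the resulting class and K its size. Define

$$s=|Q|+(q+1)\beta-j(2e+1)e,\qquad g(t)=s+je\,t(t-1)-|Q|-(t+1)\beta .$$

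Then g(q) = −je and g(t+1) − g(t) = je(2t − 2q + 1). It follows that

$$g(t)\ge0\quad\text{for all integers }t\ne q. \tag{5}$$

For t = 1 this shows that s exceeds the common size of the members of 𝒫. For t = p it shows that s + jK exceeds the number of variables introduced so far. Add further variables so that n = s + jK. Put L(P) = φ(j) for P ∈ 𝒫 and L(N) = φ(1), and give all other sets the label φ(0).

Suppose that F has q pairwise adjacent vertices. Number the vertices so that these come first. Order the variables as Q, the blocks in order, and the rest. Order 𝒫 by the larger number in the corresponding pair. Let K_t count the members of 𝒫 that involve only the first t vertices. Then K_t ≥ e·t(t−1) and K_q = (2e+1)e. By (5) and the definition of s,

$$s+jK_t\ge|Q|+(t+1)\beta\qquad(1\le t\le p). \tag{6}$$

Put a complete acyclic graph on the first s variables. Split the others into K consecutive groups of size j, and give the i-th group the i-th member of 𝒫 as its parent set. By (6), each parent set precedes its group, so the graph is acyclic.

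The first s variables form a set larger than the members of 𝒫, and so does each later family. Hence the standard imset equals j on 𝒫. It equals 1 at N, and −1 or 0 elsewhere. So it has the labels L.

Conversely, let φ∘u_G = L. Then u_G(P) ≥ j for every P ∈ 𝒫, so P is the parent set of at least j nodes. Fix a topological order. Number the sets P₁, …, P_K according to the first node having each as its parent set. At least j(K − i + 1) nodes come after all elements of P₁, …, P_i, so

$$|P_1\cup\dots\cup P_i|\le s+j(i-1). \tag{7}$$

Let i be least such that P₁, …, P_i involve more than q vertices of F. Their union has at least

$$(q+1)\beta+|Q|-1=s+j(2e+1)e-1$$

elements. By (7), i − 1 ≥ (2e+1)e − 1 > e. The sets P₁, …, P_{i−1} involve at most q vertices, and so come from at most e pairs. Two of them therefore come from the same pair, and together they contain all of Q.

The lower bound on the union thus improves by one, and (7) gives i − 1 ≥ (2e+1)e. This is possible only if there are e pairs, each contributing 2e + 1 sets. So F has q pairwise adjacent vertices. This completes the proof of Theorem 4. □

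*Remark.* Unless P = NP, for φ as in Theorem 4 no polynomial algorithm finds a model with given labels even when one is known to exist. Otherwise we could run it with a time limit and check its output. Moreover, the reduction in Section 7.1 preserves the number of solutions, and counting Hamiltonian paths is #P-hard (Valiant, 1979). Counting the models with given signs is therefore #P-hard.

## Conclusions

A labelling keeps the standard imset a unique representative exactly when it distinguishes consecutive values. Among non-constant efficient labellings, and unless P = NP, the same condition decides whether a graph can be reconstructed in polynomial time. Up to renaming the labels, parity is the only two-valued labelling with this property. Signs explain what the entries mean, but the multiplicities cannot be discarded: without them reconstruction is NP-hard, even for networks with at most two parents per node.

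Theorem 2 gives the leading constant in cases (c) and (d), but only the order of growth in case (b). For signs, its proof and Lemma 4(a) give 2^{⌊n/11⌋} ≤ A_φ(n) ≤ 2^{n−1}. We have not determined the exact exponential rate.
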